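\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Se}{\Sigma_{\varepsilon}}
\newcommand{\Sgb}{\Sigma_{b}}
\newcommand{\tem}{\widehat\theta_{mix\cdot em}}
\newcommand{\tenv}{\widehat\theta_{mix\cdot env}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}

\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Direct Proof of the Efficiency Gain\\ in Mixed Effects Envelope Models}
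\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In longitudinal studies with several responses, some combinations of the
responses may be unaffected by the fixed effects. Shi, Ma and Liu (2021) built
an envelope model on this observation and showed that its maximum likelihood
estimator is asymptotically normal and at least as efficient as the standard
one. Their argument relies on general likelihood asymptotics, Shapiro's theory
of overparameterized models and a blockwise calculation of the Hessian. We give
a short proof that uses none of these. One identity for the Gaussian likelihood
ratio yields consistency, the $\sqrt n$ rate and the quadratic approximation
together, and two matrix equations yield the tangent space of the envelope
model. The only requirement on the design is that the average information have
a positive definite limit. The argument also extends to nonnormal errors.

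\textbf{Keywords:} Asymptotic efficiency, envelope method, Krylov subspace,
mixed effects model.
\end{abstract}

\section{Introduction}

\subsection{Literature review}

Envelopes were introduced into multivariate regression by \citet{clc2010}. The
envelope is the smallest subspace that contains the columns of the coefficient
matrix and is invariant under the error covariance matrix. Fitting the model
with the dimension of this subspace prescribed can lower the asymptotic
variance considerably. Since a basis of the envelope is not identifiable, the
limit distribution is usually taken from Proposition 4.1 of
\citet{shapiro1986}, a theorem on minimum discrepancy estimation in
overparameterized models. \citet{ding2018} and \citet{ma2021} proceed in this
way, and \citet{chang2026} refer back to the derivation of \citet{clc2010}.

\citet{shi2021} extended envelopes to mixed effects models with unbalanced
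designs and time-varying predictors. Their main result, Proposition 3 of that
paper, gives the limit distributions of the standard and envelope estimators
and orders the two covariance matrices. Its proof takes the first limit from
general likelihood theory and the second from Shapiro's theorem, and it finds
the information matrix by differentiating the likelihood twice through
Kronecker products. Regularity conditions are checked in the proof of their
Proposition 4, where consistency and normality come from the estimating
equation theorems of \citet{shao2003}. We know of no shorter treatment of this
model.

In this paper, we prove the result directly. The data are treated as a single
standard normal vector, on which a change of parameter acts by a linear change
of mean and covariance. The log-likelihood ratio then splits exactly into the
score term, a nonrandom term and a centered remainder that carries a factor of
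the squared parameter change. One bound on this remainder replaces the usual
separate arguments for consistency, for the rate and for the Hessian.
Overparameterization is avoided by writing a basis of the envelope as a
polynomial in the identifiable parameters.

The ingredients have earlier sources. That a constrained estimator behaves like
a projection onto a tangent set goes back to \citet{chernoff1954} and
\citet{aitchison1958}; see \citet{geyer1994} for the general theory. Our last
step is their idea, written out for a linear tangent set. Likelihood
asymptotics for a single Gaussian vector are familiar in spatial statistics
\citep{mardia1984,bachoc2020}. Closest to our setup is \citet{ekvall2025}, who
use the same standardized covariance increments in linear mixed models and
derive normality of the score from their spectral norms. The finite net
argument is standard \citep{newey1991}. The Krylov description of an envelope
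is found in \citet{clc2007} and \citet{chs2013}, the coordinates we use for
nearby subspaces in \citet{cfs2016}, and the quadratic equation for an
invariant subspace in \citet{stewart1973}. The final comparison of covariance
matrices is that of \citet{clc2010} and \citet{shi2021}. Our contribution is to
combine these ideas into a complete proof that needs no general theorem on
estimators.

\subsection{Notation}

Individual $i=1,\dots,n$ is observed $J_i\ge1$ times. The responses form a
matrix $Y_i\in\R^{r\times J_i}$, and the predictors for the fixed and random
effects form $X_i\in\R^{p\times J_i}$ and $Z_i\in\R^{q\times J_i}$. Put
$N=r\sum_iJ_i$ and $y=\vecc(Y_1,\dots,Y_n)\in\R^N$. We write $|\cdot|$ for the
Euclidean norm, $\|\cdot\|$ for the operator norm and $\dagger$ for the
Moore--Penrose inverse. Inequalities between symmetric matrices refer to the
positive semidefinite order. The matrix $\mathbf E_r$ sends $\vech(S)$ to
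$\vecc(S)$ for symmetric $S$, and $\mathbf C_r=\mathbf E_r^\dagger$, so that
$2\mathbf C_r\vecc(S)=\vech(S+S^T)$ for every $S\in\R^{r\times r}$. The letters
$c$ and $C$ denote positive constants that do not depend on $n$ and may change
at each occurrence. Bounds are asserted for all sufficiently large $n$.

\subsection{Organization of the paper}

Section \ref{sec:prelim} puts the likelihood in standardized form. Section
\ref{sec:env} describes the conditions and the estimators and states the
results. Section \ref{sec:disc} discusses the argument and its scope. The proofs
are in the Supplementary Material at the end of the paper.

\section{Preliminary}\label{sec:prelim}

\subsection{Mixed effects model}

The model is
\begin{equation}\label{eq:model}
Y_i=\alpha\mathbf 1_{J_i}^T+\beta X_i+b_iZ_i+\varepsilon_i ,
\end{equation}
where the vectors $\vecc(b_i)\sim N(0,\Sgb)$ and the columns
$\varepsilon_{ij}\sim N(0,\Se)$ of the $\varepsilon_i$ are all independent. We
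identify $\theta=(\alpha,\beta,\Se,\Sgb)$ with a vector in $\R^d$ by means of
$\vecc$ and $\vech$. The parameter space $\Theta$ is the open set on which both
covariance matrices are positive definite. From now on $\theta\in\Theta$ is the
true value, and primes mark other values.

Under \eqref{eq:model}, $y\sim N(\mu(\theta),\Sigma(\theta))$. The $i$th block
of $\mu(\theta)$ is $\vecc(\alpha\mathbf 1_{J_i}^T+\beta X_i)$, and
$\Sigma(\theta)$ is block diagonal with blocks
\begin{equation}\label{eq:cov}
I_{J_i}\otimes\Se+(Z_i^T\otimes I_r)\,\Sgb\,(Z_i\otimes I_r).
\end{equation}
These formulas define $\mu(\cdot)$ and $\Sigma(\cdot)$ as linear maps on all of
$\R^d$.

\subsection{The standardized likelihood}

Write $\Sigma=\Sigma(\theta)$, and for $h\in\R^d$ let
\[
z=\Sigma^{-1/2}\{y-\mu(\theta)\},\qquad
a_h=\Sigma^{-1/2}\mu(h),\qquad
B_h=\Sigma^{-1/2}\Sigma(h)\Sigma^{-1/2}.
\]
The law of $z$ is $N(0,I)$ under $\theta$ and $N(a_h,I+B_h)$ under $\theta+h$.
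If $\ell$ is the log-likelihood and $W_h=(I+B_h)^{-1}$, then
\begin{equation}\label{eq:LR}
\Lambda(h):=\ell(\theta+h)-\ell(\theta)
=\tfrac12|z|^2-\tfrac12(z-a_h)^TW_h(z-a_h)-\tfrac12\log\det(I+B_h).
\end{equation}
We use this formula whenever $I+B_h>0$. For a vector $a$ and a square matrix
$B$, define
\[
Q(a,B)=a^Tz+\tfrac12(z^TBz-\tr B).
\]
This variable has mean zero, and for symmetric $B$ diagonalization shows that
its variance is $|a|^2+\frac12\tr B^2$. The linear term of $\Lambda$ at $h=0$ is
$Q(a_h,B_h)$. Hence the normalized score $s_n$ and the average Fisher
information $\Inf_n$ are given by
\begin{equation}\label{eq:info}
\sqrt n\,h^Ts_n=Q(a_h,B_h),\qquad
n\,h^T\Inf_nh=|a_h|^2+\tfrac12\tr B_h^2 .
\end{equation}

\section{The mixed effects envelope model}\label{sec:env}

\subsection{Conditions}

Let $(\Gamma,\Gamma_0)$ be an orthogonal matrix with $\Gamma\in\R^{r\times u}$.
Conditions $1^*$ and $2^*$ of \citet{shi2021} ask that the mean of
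$\Gamma_0^TY_i$ be free of the predictors, and that $\Gamma^TY_i$ and
$\Gamma_0^TY_i$ be independent given the predictors and $b_i$. In terms of the
parameters, they read $\Gamma_0^T\beta=0$ and $\Gamma_0^T\Se\Gamma=0$, that is,
\begin{equation}\label{eq:env}
\beta=\Gamma\eta,\qquad
\Se=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T .
\end{equation}
Their mixed effects envelope is the smallest such $\spann(\Gamma)$. We assume
the following.

\begin{condition}\label{c:env}
The subspace $\spann(\Gamma)$, of dimension $0\le u\le r$, is the envelope: the
smallest $\Se$-invariant subspace containing $\spann(\beta)$.
\end{condition}

\begin{condition}\label{c:info}
The matrices $\Inf_n$ converge to a positive definite matrix $\Inf$.
\end{condition}

Condition \ref{c:info} says only that the matrix $V=\Inf^{-1}$ in the theorem
exists. It does not require $J_i$, $X_i$ or $Z_i$ to be bounded. We treat the
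design as fixed. A random design independent of the $b_i$ and $\varepsilon_i$ is
covered by conditioning, provided Condition \ref{c:info} holds almost surely
with a nonrandom limit.

\subsection{Maximum likelihood estimation}\label{sec:mle}

Let $\Theta_u$ be the set of $\theta'\in\Theta$ for which some $u$-dimensional
$\Se'$-invariant subspace contains $\spann(\beta')$. It is closed in $\Theta$
because the orthogonal group is compact. The standard estimator $\tem$ maximizes
$\ell$ over $\cM=\Theta$, and the envelope estimator $\tenv$ maximizes it over
$\cM=\Theta_u$. We allow any measurable maximizer of one of the following kinds.
\begin{itemize}
\item[(A)] The unique local maximizer on $\cM$, when there is exactly one with
probability tending to one.
\item[(B)] A global maximizer on $\cM$ that is tight in $\Theta$, as any
consistent one is. It need only exist with probability tending to one.
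\item[(C)] A maximizer on $\cM\cap\cK$, where $\cK\subset\Theta$ is a fixed
compact neighborhood of $\theta$, however large. This always exists.
\end{itemize}
Case (A) is the setting of \citet{shi2021}. They identify their EM estimates
with the unique maximizers through Corollary 1 of \citet{wu1983}, whose premise
is a unimodal likelihood with a single stationary point.

Some convention of this kind is unavoidable, because $\ell$ can be unbounded.
Take $r=p=q=J_i=1$ and $Z_1=0$, and let the remaining pairs $(X_i,Z_i)$ cycle
through $\{0,1\}\times\{1,2\}$. Condition \ref{c:info} holds, yet
$\ell(\theta')\to\infty$ when $\alpha'+\beta'X_1=Y_1$ and $\Se'\to0$ with the
other parameters fixed. Proposition \ref{p:global} below shows that (B) is
automatic in the usual longitudinal designs.

\subsection{Efficiency gain}

Let $G=\diag(I_r,G_*)$, where the first block belongs to the intercept and $G_*$
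is the matrix of \citet{shi2021},
{\small
\[
\begin{pmatrix}
I_p\otimes\Gamma&\eta^T\otimes I_r&0&0&0\\
0&2\mathbf C_r(\Gamma\Omega\otimes I_r-\Gamma\otimes\Gamma_0\Omega_0\Gamma_0^T)
&\mathbf C_r(\Gamma\otimes\Gamma)\mathbf E_u
&\mathbf C_r(\Gamma_0\otimes\Gamma_0)\mathbf E_{r-u}&0\\
0&0&0&0&I
\end{pmatrix}.
\]}%
The orthogonal projection onto $\spann(G)$ in the inner product defined by
$\Inf$ is $\Pi=G(G^T\Inf G)^\dagger G^T\Inf$.

\begin{proposition}\label{p:main}
Under model \eqref{eq:model} and Conditions \ref{c:env} and \ref{c:info},
\[
\sqrt n(\tem-\theta)\xrightarrow{d}N(0,V),\qquad
\sqrt n(\tenv-\theta)\xrightarrow{d}N(0,V_0),
\]
where $V=\Inf^{-1}$ and $V_0=G(G^TV^{-1}G)^\dagger G^T$. Furthermore,
\[
V^{-1/2}(V-V_0)V^{-1/2}=I-V^{-1/2}G(G^TV^{-1}G)^\dagger G^TV^{-1/2}\ge0 .
\]
The same conclusions hold for the subvector $(\beta,\Se,\Sgb)$, with $G$
replaced by $G_*$ and $V$ by its corresponding block $V_*$.
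\end{proposition}

This is Proposition 3 of \citet{shi2021}. The expression
$G(G^TVG)^\dagger G$ in the first part of their statement is a misprint for
$V_0$, which is the form used in their inequality and derived in their proof.
Their information matrix leaves out $\alpha$, which amounts to treating it as
known. To obtain that version, subtract $\alpha$ from the responses and delete
it from $\theta$; our proof is otherwise unchanged.

The minimality in Condition \ref{c:env} cannot be dropped. If $r=2$, $p=u=1$,
$\beta=0$ and $\Se$ is diagonal, then \eqref{eq:env} holds with either coordinate
vector as $\Gamma$. The two choices give different matrices $V_0$ for the same
estimator.

Normality enters the proof only through a variance bound and the limit law of
the score. We therefore also obtain the limits in Proposition 4 of
\citet{shi2021}. Here $\ell$, $s_n$ and $\Inf_n$ are still defined by
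\eqref{eq:LR} and \eqref{eq:info}.

\begin{proposition}\label{p:nonnormal}
Assume Conditions \ref{c:env} and \ref{c:info}. In model \eqref{eq:model},
replace normality by uniformly bounded moments of order $4+\delta$ for some
$\delta>0$. Suppose that $J_i$, $\|X_i\|$ and $\|Z_i\|$ are bounded and that
$\var(s_n)\to\Psi$. Then, with $\widetilde V=V\Psi V$,
\[
\sqrt n(\tem-\theta)\xrightarrow{d}N(0,\widetilde V),\qquad
\sqrt n(\tenv-\theta)\xrightarrow{d}N(0,\Pi\widetilde V\Pi^T).
\]
\end{proposition}

The last result is not needed for Proposition \ref{p:main}. It removes the
premise of unimodality when, for example, the $Z_i$ are bounded and a positive
fraction of the individuals have more than $q$ visits.

\begin{proposition}\label{p:global}
Under model \eqref{eq:model} and Conditions \ref{c:env} and \ref{c:info},
suppose that $\sup_i\|Z_i\|<\infty$ and
$\liminf_n n^{-1}\sum_{i=1}^n(J_i-\rank Z_i)>0$. With probability tending to
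one, $\ell$ attains its maximum on $\Theta$ and on $\Theta_u$. These global
maximizers are consistent, so Proposition \ref{p:main} applies to them.
\end{proposition}

\section{Discussion}\label{sec:disc}

Two features of the model make the general theory unnecessary. First, the
covariance \eqref{eq:cov} is linear and monotone in $(\Se,\Sgb)$. This bounds
$B_h$ for every design and reduces the analysis of the likelihood to the
identity $W_h=I-W_hB_h$. Second, the envelope is generated from $\beta$ by powers
of $\Se$, so it moves by $O(|h|)$ when the parameter moves by $h$ within
$\Theta_u$. No rank calculation, implicit function theorem or eigenvalue gap is
then required. We also do not have to recast the likelihood as a discrepancy
between the parameter and a statistic of fixed dimension. Shapiro's theorem calls
for that form, and it is not immediate when the $Z_i$ vary among individuals.

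As in \citet{shi2021}, the theory concerns exact maximizers at the true envelope
dimension. It does not address the selection of $u$, approximate M-steps, or the
behavior of the EM algorithm on a multimodal likelihood.

\section*{Supplementary Material}

The three propositions are proved in turn. The first proof consists of a lemma
on the likelihood, a lemma on the set $\Theta_u$ and Pythagoras' theorem.

\section*{Proof of Proposition \ref{p:main}}

For all $h\in\R^d$,
\begin{equation}\label{eq:bounds}
\|B_h\|\le C|h|,\qquad |a_h|\le C\sqrt n\,|h|,\qquad N\le Cn .
\end{equation}
Indeed, the two covariance components of $h$ lie between $\pm C|h|\Se$ and
between $\pm C|h|\Sgb$ respectively, so by \eqref{eq:cov} the matrix $\Sigma(h)$
lies between $\pm C|h|\Sigma$. The other two bounds follow from \eqref{eq:info}
and Condition \ref{c:info}, the last by taking $h=\theta$, for which $B_h=I_N$.

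\begin{lemma}\label{l:lik}
Fix $\kappa\ge2$ and let $\cH=\{h:|h|\le\kappa,\ I+B_h\ge\kappa^{-1}I\}$. Then
\begin{itemize}
\item[(i)] $s_n\xrightarrow{d}N(0,\Inf)$;
\item[(ii)] $\sup\{\sqrt n\,|h|:h\in\cH,\ \Lambda(h)\ge0\}=O_p(1)$;
\item[(iii)] $\Lambda(x/\sqrt n)=x^Ts_n-\frac12x^T\Inf x+o_p(1)$, uniformly for
$x$ in bounded sets.
\end{itemize}
\end{lemma}

\begin{proof}
Abbreviate $a_h,B_h,W_h$ to $a,B,W$. For fixed $x$ and $h=x/\sqrt n$ we have
$\|B\|\to0$, and a Gaussian integral gives
\begin{align*}
2\log\E e^{x^Ts_n}&=a^T(I-B)^{-1}a-\log\det(I-B)-\tr B\\
&=(|a|^2+\tfrac12\tr B^2)\{1+O(\|B\|)\}\longrightarrow x^T\Inf x .
\end{align*}
Convergence of the moment generating functions proves (i).

Since $W=I-WB$, formula \eqref{eq:LR} can be rearranged as
\begin{equation}\label{eq:identity}
\Lambda(h)=Q(Wa,WB)-D(h)=\sqrt n\,h^Ts_n-D(h)-Q(WBa,WB^2),
\end{equation}
where $2D(h)=a^TWa+\log\det(I+B)-\tr(WB)$. In an orthonormal eigenbasis of $B$,
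with eigenvalues $\lambda_j$,
\[
2D(h)=\sum_j\Big\{\frac{a_j^2}{1+\lambda_j}
+\lambda_j^2\int_0^1\frac{t\,dt}{(1+t\lambda_j)^2}\Big\}.
\]
Comparison with \eqref{eq:info} yields
\begin{equation}\label{eq:D}
\frac{n\,h^T\Inf_nh}{(1+\|B\|)^2}\le2D(h)\le\frac{n\,h^T\Inf_nh}{(1-\|B\|)^2},
\end{equation}
the upper bound being valid when $\|B\|<1$.

For $h=|h|v$ with $|v|=1$, the remainder $Q(WBa,WB^2)$ equals $|h|^2F(v,h)$,
where
\[
F(v,h)=Q(W_hB_va_v,\,W_hB_v^2).
\]
We claim that $\sup|F|=o_p(n)$, the supremum being over $|v|=1$ and $h\in\cH$. On
$\cH$ we have $\|W_h\|\le\kappa$ and $W_h-W_g=W_hB_{g-h}W_g$. By
\eqref{eq:bounds}, the first argument of $Q$, as a function of $(v,h)$, therefore
has norm and Lipschitz constant at most $C\sqrt n$. For the second argument both
are at most $C$, in operator norm. The map $Q$ is linear and depends only on the
symmetric part of its second argument, and for any $a'$ and $B'$,
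\[
\E\,Q(a',B')^2\le|a'|^2+N\|B'\|^2,\qquad
|Q(a',B')|\le|a'||z|+\|B'\|(|z|^2+N).
\]
Thus $\E F(v,h)^2\le Cn$, and $F$ has Lipschitz constant at most $C(n+|z|^2)$.
The domain of $F$ lies in a fixed ball of $\R^{2d}$, so it contains an
$\epsilon$-net of at most $m_\epsilon$ points, with $m_\epsilon$ independent of
$n$. Consequently
\[
\E\sup|F|\le Cm_\epsilon\sqrt n+C\epsilon n
\]
for every $\epsilon>0$, which proves the claim.

Now \eqref{eq:identity} and the lower bound in \eqref{eq:D} give
$\Lambda(h)\le\sqrt n\,|h||s_n|-\{c-o_p(1)\}n|h|^2$ uniformly on $\cH$, which
implies (ii). Putting $h=x/\sqrt n$ in \eqref{eq:identity} and \eqref{eq:D} gives
(iii).
\end{proof}

\begin{lemma}\label{l:geom}
Let $\cT=\spann(G)$. As $h\to0$,
\begin{itemize}
\item[(i)] if $\theta+h\in\Theta_u$, then $\dist(h,\cT)=O(|h|^2)$;
\item[(ii)] if $h\in\cT$, then $\dist(\theta+h,\Theta_u)=O(|h|^2)$.
\end{itemize}
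\end{lemma}

\begin{proof}
For $u=0$ or $u=r$, the sets $\Theta_u$ and $\theta+\cT$ agree near $\theta$.
Otherwise, write the components of $\theta'=\theta+h$ in the basis
$(\Gamma,\Gamma_0)$ as
\[
\beta'=\begin{pmatrix}\eta+k_1\\k_2\end{pmatrix},\qquad
\Se'=\begin{pmatrix}\Omega+H_{11}&H_{12}\\H_{21}&\Omega_0+H_{22}\end{pmatrix}.
\]
The second block column of $G_*$ sends $\vecc(U)$, $U\in\R^{r\times u}$, to the
increments $U\eta$ of $\beta$ and $S+S^T$ of $\Se$, where
$S=(U\Omega-\Gamma_0\Omega_0\Gamma_0^TU)\Gamma^T$. The other block columns of $G$
produce exactly the arbitrary changes in $\alpha$, $k_1$, $H_{11}$, $H_{22}$ and
$\Sgb$. Setting $L=\Gamma_0^TU$, we see that $h\in\cT$ if and only if
\begin{equation}\label{eq:tangent}
k_2=L\eta,\qquad H_{21}=L\Omega-\Omega_0L
\qquad\text{for some }L\in\R^{(r-u)\times u}.
\end{equation}

(i) By the Cayley--Hamilton theorem, the columns of
$\beta,\Se\beta,\dots,\Se^{r-1}\beta$ span the smallest $\Se$-invariant subspace
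containing $\spann(\beta)$. Condition \ref{c:env} therefore gives
$\Gamma=\sum_{j=0}^{r-1}\Se^j\beta M_j$ for some fixed matrices $M_j$. The
columns of
\[
\sum_{j=0}^{r-1}(\Se')^j\beta'M_j=\Gamma+O(|h|)
\]
lie in a $u$-dimensional $\Se'$-invariant subspace containing $\spann(\beta')$,
and for small $h$ they span it. In our coordinates this subspace thus has a basis
$\binom{I}{L}$ with $L=O(|h|)$, and it is the kernel of $(-L,\,I)$. The equations
$(-L,\,I)\beta'=0$ and $(-L,\,I)\Se'\binom{I}{L}=0$ read
\[
k_2=L(\eta+k_1),\qquad
H_{21}=L(\Omega+H_{11})-(\Omega_0+H_{22})L+LH_{12}L .
\]
They agree with \eqref{eq:tangent} up to $O(|h|^2)$.

(ii) Take the solution $L$ of \eqref{eq:tangent} of least Euclidean norm. It is
linear in $h$, so $L=O(|h|)$. Deleting $k_2$, $H_{12}$ and $H_{21}$ from
$\theta+h$ leaves a point of $\Theta_u$. Multiply its coefficient matrix, and
conjugate its error covariance, by the orthogonal matrix
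\[
\exp\begin{pmatrix}0&-L^T\\L&0\end{pmatrix}
=\begin{pmatrix}I&-L^T\\L&I\end{pmatrix}+O(|h|^2).
\]
The result is still in $\Theta_u$, and by \eqref{eq:tangent} it equals
$\theta+h+O(|h|^2)$.
\end{proof}

We now treat both estimators at once. Let $(\cM,\cT)$ be either $(\Theta,\R^d)$,
for which the assertions of Lemma \ref{l:geom} are trivial, or
$(\Theta_u,\spann(G))$. Let $P$ be the orthogonal projection onto $\cT$ for the
norm $|x|_\Inf=(x^T\Inf x)^{1/2}$, so that $P=I$ or $P=\Pi$. Put $\xi_n=Vs_n$,
which tends in law to $N(0,V)$ by Lemma \ref{l:lik}(i).

First let $\widehat\theta$ be of kind (C), and put
$\widehat x=\sqrt n(\widehat\theta-\theta)$. By \eqref{eq:cov} and compactness,
$\cK\subset\theta+\cH$ for some $\kappa$ independent of $n$. Since
$\Lambda(\widehat\theta-\theta)\ge0$, Lemma \ref{l:lik}(ii) gives
$\widehat x=O_p(1)$, and then Lemma \ref{l:geom}(i) gives
$\widehat x=P\widehat x+o_p(1)$. By Lemma \ref{l:geom}(ii), with probability
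tending to one $\cM\cap\cK$ contains a point
$\theta+\{P\xi_n+o_p(1)\}/\sqrt n$, whose likelihood cannot exceed that of
$\widehat\theta$. Lemma \ref{l:lik}(iii) says that
$2\Lambda(x/\sqrt n)=|\xi_n|_\Inf^2-|x-\xi_n|_\Inf^2+o_p(1)$, so
\[
|P\widehat x-\xi_n|_\Inf^2\le|P\xi_n-\xi_n|_\Inf^2+o_p(1).
\]
By Pythagoras' theorem the left side is
$|P\widehat x-P\xi_n|_\Inf^2+|P\xi_n-\xi_n|_\Inf^2$. Hence
\begin{equation}\label{eq:linear}
\sqrt n(\widehat\theta-\theta)=P\xi_n+o_p(1).
\end{equation}
In particular, with probability tending to one $\widehat\theta$ is interior to
$\cK$ and is a local maximizer on $\cM$. So \eqref{eq:linear} also holds for kind
(A). It holds for kind (B) because, for large $\cK$ and $n$, such an estimator
agrees with one of kind (C) with probability as close to one as we wish.

The two limit laws follow from \eqref{eq:linear}, since
$\Pi V\Pi^T=G(G^T\Inf G)^\dagger G^T=V_0$. The matrix $V^{-1/2}V_0V^{-1/2}$ is the
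Euclidean orthogonal projection onto $\spann(V^{-1/2}G)$, which gives the
inequality.

Finally, let a subscript $*$ delete the intercept coordinates. These coordinates
are free in $\spann(G)$, and minimizing $|x-\xi_n|_\Inf^2$ over them leaves
$(x-\xi_n)_*^TV_*^{-1}(x-\xi_n)_*$. Thus $(\Pi\xi_n)_*$ is the projection of
$(\xi_n)_*$ onto $\spann(G_*)$ in the inner product defined by $V_*^{-1}$. As
$(\xi_n)_*\xrightarrow{d}N(0,V_*)$, the previous paragraph applies with $G_*$ and
$V_*$. \qed

\section*{Proof of Proposition \ref{p:nonnormal}}

The vector $z$ now consists of $n$ independent blocks of bounded length, with mean
zero, identity covariance and bounded moments of order $4+\delta$. The matrices
$B_v$ and $W_h$ are block diagonal, and the blocks of $a_v$ are bounded for
$|v|=1$. Hence $F(v,h)$ and $\sqrt n\,v^Ts_n$ are sums of $n$ independent centered
terms with uniformly bounded moments of order $2+\delta/2$. It follows that
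$\E F(v,h)^2\le Cn$ and, by Lyapunov's central limit theorem, that
$s_n\xrightarrow{d}N(0,\Psi)$. Normality was used nowhere else in deriving
\eqref{eq:linear}, which therefore holds with
$\xi_n\xrightarrow{d}N(0,\widetilde V)$. \qed

\section*{Proof of Proposition \ref{p:global}}

We show that, for some fixed $\kappa$ and with probability tending to one, every
$\theta'=\theta+h\in\Theta$ with $\Lambda(h)\ge0$ has $h\in\cH$. By Lemma
\ref{l:lik}(ii), all these points then lie in any given compact neighborhood
$\cK$ of $\theta$ with probability tending to one. The maximizers on $\cM$ are
then exactly those on $\cM\cap\cK$, and the proposition follows.

Let the columns of a matrix $A$ be an orthonormal basis of the space of vectors
$w=(w_1^T,\dots,w_n^T)^T$, $w_i\in\R^{J_i}$, satisfying
\[
Z_iw_i=0\ \text{ for all } i,\qquad
\sum_i\mathbf 1_{J_i}^Tw_i=0,\qquad \sum_iX_iw_i=0 .
\]
This space has dimension at least $\sum_i(J_i-\rank Z_i)-p-1\ge cn$. The columns
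of $R=(Y_1,\dots,Y_n)A$ are independent $N(0,\Se)$ vectors. By the law of large
numbers, the event on which $RR^T\ge cnI_r$ and $|z|^2\le2N$ has probability
tending to one. On this event, $\Lambda(h)\ge0$ implies
\begin{equation}\label{eq:level}
\log\det(I+B_h)+(z-a_h)^TW_h(z-a_h)\le Cn .
\end{equation}

Let $\lambda$ be the least eigenvalue of $\Se'$, with unit eigenvector $e$. The
columns of $A\otimes e$ are orthonormal eigenvectors of $\Sigma(\theta')$ with
eigenvalue $\lambda$, and they are orthogonal to $\mu(\theta')$. The quadratic
form in \eqref{eq:level} equals
$\{y-\mu(\theta')\}^T\Sigma(\theta')^{-1}\{y-\mu(\theta')\}$, so it is at least
$|R^Te|^2/\lambda\ge cn/\lambda$. Since the $Z_i$ are bounded,
$\Sigma(\theta')\ge\lambda I\ge c\lambda\Sigma$. Thus \eqref{eq:level} gives
$N\log(c\lambda)+cn/\lambda\le Cn$, which forces $\lambda\ge c$ and hence
$I+B_h\ge cI$.

Next put $g=(0,0,\Se',\Sgb')$, so that $I+B_h=B_g$ and $a_g=0$. By
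\eqref{eq:bounds}, \eqref{eq:info} and Condition \ref{c:info}, we have
$\|B_g\|\le C|g|$ and $\tr B_g^2\ge cn|g|^2$. As $N\le Cn$, at least $cn$
eigenvalues of $B_g$ exceed $c|g|$. The others are at least $c$, so
$\log\det B_g\ge cn\log|g|-Cn$ whenever $|g|\ge1$. Then \eqref{eq:level} gives
$|g|\le C$.

We now have $cI\le I+B_h\le CI$. Hence $\tr B_h^2\le Cn$, and \eqref{eq:level}
gives $|z-a_h|^2\le Cn$, so that $|a_h|^2\le Cn$. By \eqref{eq:info} and Condition
\ref{c:info}, $|h|\le C$. Thus $h\in\cH$ for a fixed $\kappa$. \qed

\end{document}
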